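# Efficient Jump-Preserving Estimation under Smooth Sub-Gaussian Designs of Growing Dimension: The Lewis Matrix and a Design-Free Error Constant

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how accurately the jumps of a single-index multiplicative model can be located when the number of predictors satisfies $p\to\infty$ and $p/n\to0$. The link is bounded and piecewise Lipschitz with at least one jump, and the error is independent of the predictors and has a smooth positive density. The design is sub-Gaussian, has a bounded Fisher information matrix and a negative moment, and gives the index a positive density at the jumps. Its coordinates need not be independent, and its norm need not concentrate. The efficient covariance of the index estimator is shown to solve a nonlinear matrix equation, the equation of the $L^1$ Lewis position. This covariance is not determined by the second moments of the design. In contrast, for one jump of size $d$, the smallest attainable probability of placing a new observation on the wrong side is $(1+o(1))\sqrt{2/\pi}\,p/(nJ(d))$ for every such design, with an explicit function $J$. Both local minimax bounds are attained, as two tuning integers grow, by a cross-fitted estimator that does not know the link, the error law or the design. Given a rough initial direction it runs in polynomial time, and all but $o(p)$ of its coordinates are asymptotically normal at rate $n/\sqrt p$.

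**Keywords** Discontinuous link function, Change plane, Growing dimension, Lewis position, Local minimax bound, Single-index multiplicative model

**2020 MR Subject Classification** 62G05, 62G20, 62C20

## 1 Introduction

Jump-preserving smoothers, such as that of [7], estimate a curve without blurring its discontinuities. They rely on local fitting, which deteriorates as predictors are added. Single-index models with a discontinuous link were introduced to avoid this difficulty (see [10, 17]). For positive responses, Chen and Yang [3] studied the single-index multiplicative model (SIMM for short)
$$Y=\exp(g(X^{\mathrm T}\beta))\,\varepsilon,\qquad X\in\mathbb R^p,\quad\|\beta\|=1,\tag{1.1}$$
in which $g$ has jumps of sizes $d_1,\dots,d_s$ at unknown points $u_1<\dots<u_s$. For fixed $p$ they gave a $\sqrt n$ normal limit for their index estimator, with a variance that involves $g'$ but not the jumps. They also asked for computationally cheaper methods. Since the model is meant for many predictors, the underlying question is how well its jumps can be preserved when $p$ is large and the design is unknown.

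The jumps carry most of the information about $\beta$, as is known from change-plane regression. For fixed $p$, least squares converges at rate $n$ to a functional of a compound Poisson process (see [12]), and smoothing restores normality at a slower rate (see [18, 23]). For $p=o(n)$ and a step link, [19] obtained the rate $(p/n)\log(n/p)$ under a wedge condition on the design.

Exact constants come from the theory of the perceptron. Opper and Haussler [20] predicted the optimal error $0.442\,p/n$ for noiseless classification under a spherical design. Barbier et al. [2] proved the Bayes-optimal formulas for a known link when $n/p$ converges and the design has independent entries, and compared them with approximate message passing (see [22]). For general designs, Amari [1] found that the logarithmic loss of noiseless Bayes prediction is asymptotically $p/n$, and [11] bounded the probability of error through such information quantities. These results fix the probability of error only up to a constant factor, and they do not give an efficient covariance.

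We obtain both, for a nonparametric class of designs with dependent coordinates. Let $q$ be the density of $\log\varepsilon$, let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$J(d)=\iint\frac{\varphi(t)^2\{q(y-d)-q(y)\}^2}{\Phi(t)q(y-d)+\Phi(-t)q(y)}\,\mathrm dy\,\mathrm dt,\qquad J_j=J(d_j).\tag{1.2}$$
Let $U=X^{\mathrm T}\beta$ have density $f_U$, and let $Z_j=(X-U\beta,-1_j)$, where $1_j$ is the $j$th unit vector of $\mathbb R^s$. Our conditions (C1)–(C5) require $p\to\infty$, $p/n\to0$, a fixed piecewise Lipschitz link, a smooth independent error and a smooth sub-Gaussian design. Under them we prove the following.

(1) The efficient covariance $\Gamma$ for $(\beta,u_1,\dots,u_s)$, on the tangent space of the parameter, is the unique solution of
$$\Gamma^{-1}=n\sum_{j=1}^sJ_jf_U(u_j)\,E\Big\{\frac{Z_jZ_j^{\mathrm T}}{(Z_j^{\mathrm T}\Gamma Z_j)^{1/2}}\,\Big|\,U=u_j\Big\}.\tag{1.3}$$
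That is, the local minimax value of a quadratic loss with bounded matrix $A\succeq0$ is $\mathrm{tr}(A\Gamma)+o(p^2/n^2)$. Equation (1.3) defines the position of a subspace of $L^1$ found by Lewis [15]. Designs with the same covariance matrix and the same law of $U$ can have different solutions.

(2) Let $\mathcal E_j$ be the probability that the fitted model puts a new $X$ on the wrong side of the $j$th jump. The local minimax value of $\sum_jJ_j\mathcal E_j$ is
$$(1+o(1))\sqrt{2/\pi}\;p/n,\tag{1.4}$$
whatever the design in the class.

(3) One procedure attains these bounds as its two tuning integers grow, without knowledge of $g$, $q$ or the design. It gives valid Wald intervals for all but $o(p)$ coefficients. Once a rough initial direction is available, it has essentially the cost of a linear least squares fit.

Neither the state evolution theorems nor the formulas of [2] apply to these designs. For the upper bound we use nested cross-fitting, analysed by Stein's method on Poisson space. For the lower bound we use the scale invariance of a jump to show that typical projections of the posterior are normal.

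Section 2 describes the estimator. Section 3 contains the results and their proofs. Section 4 evaluates the bound in examples, and Section 5 discusses its scope.

## 2 Estimation Procedures

Subsection 2.1 introduces local coordinates and the Lewis matrix. Subsection 2.2 gives the algorithm, and Subsection 2.3 discusses its tuning. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|_k$ for the $L^k$ norm. The letter $G$ denotes a standard normal variable, and $u=(u_1,\dots,u_s)$.

### 2.1 Preliminary knowledge on the jump hyperplanes

Let $b$ be a unit vector close to $\beta$. Write $X=X_0b+Z$ with $Z\in b^\perp$, and let $f(x_0,z)$ be the density of $X$. Put $Z_j=(Z,-1_j)$ and $z_j=(z,-1_j)$. A point $\vartheta=(v,c)\in b^\perp\times\mathbb R^s$ represents the direction $(b+v)/\|b+v\|$ and the jump locations $c/\|b+v\|$. We call this the chart $b$. The true value $\vartheta^*$ satisfies
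$$X_0+Z_j^{\mathrm T}\vartheta^*=(U-u_j)/(b^{\mathrm T}\beta).$$
The design on the $j$th jump hyperplane is the measure $\nu_j(\mathrm dz)=f(-z_j^{\mathrm T}\vartheta^*,z)\,\mathrm dz$, of mass $(b^{\mathrm T}\beta)f_U(u_j)$.

For a positive definite operator $V$ on $b^\perp\times\mathbb R^s$, define
$$\sigma_V(z_j)=\Big(\frac{z_j^{\mathrm T}Vz_j}p\Big)^{1/2},\qquad\mathcal H(V)=\sum_jJ_j\int\frac{z_jz_j^{\mathrm T}}{\sigma_V(z_j)}\,\mathrm d\nu_j.$$
The *Lewis matrix* is the solution of $V^{-1}=\mathcal H(V)$, extended by zero to $\mathbb R^{p+s}$. Unless another chart is specified, $V$ and $\nu_j$ refer to $b=\beta$. Then $\Gamma=pV/n^2$ solves (1.3). Taking the trace of $V\mathcal H(V)$ gives
$$\sum_jJ_j\int\sigma_V(z_j)\,\mathrm d\nu_j=\frac{p-1+s}p.\tag{2.1}$$

### 2.2 Nested cross-fitted jump-preserving estimation

The data are $n$ independent copies of $(X,Y)$. Fix integers $M$ and $K$, and put
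$$N=\lfloor n/(K+4)\rfloor,\qquad\rho=(p/n)^{1/6}.$$
Take disjoint blocks $A_1,A_2,A_3$ of size $N$, and further blocks $B_1,\dots,B_K$ whose sizes are independent Poisson variables with mean $N$. Attach an independent standard normal $G_i$ to each observation. Cut the real line at the points $l2^{-M}$, $|l|\le M2^M$, and let $y_i$ be the cell containing $\log Y_i$. Define the contrast
$$\mathcal C_w(a,x)=\frac1{Nw}\Big|\sum_{i\in A_1}I\{Y_i\le1\}\big(I\{0\le a^{\mathrm T}X_i-x<w\}-I\{-w\le a^{\mathrm T}X_i-x<0\}\big)\Big|.$$

**Step 0** From $A_1$, obtain a unit vector $b$ with $\|b-\beta\|=O_p(\rho)$, uniformly over the model. One valid choice maximizes $\mathcal C_{\rho^2}(a,x)$ over unit vectors $a$ and real $x$. Since $(\beta,g)$ and $(-\beta,g(-\,\cdot))$ give the same model, we take the signs of $b$ and $\beta$ to agree. Work in the chart $b$.

**Step 1** Let $w=\rho^{1/2}$. Choose a maximal $3w$-separated subset $\tilde u_1<\tilde u_2<\cdots$ of $\{x:\mathcal C_w(b,x)>\rho^{1/8}\}$. Let $\hat q_{j,\pm}$ be the cell frequencies among the observations of $A_1$ with $\pm(X_0-\tilde u_j)\in[w,2w]$. Put
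$$P_j(y,t)=\Phi(t)\hat q_{j,+}(y)+\Phi(-t)\hat q_{j,-}(y),\qquad\psi_j=\partial_t\log P_j,\qquad\hat J_j=\int\sum_yP_j\psi_j^2\,\mathrm dt.$$

**Step 2** Let $\chi(z)=I\{M^{-1}\le(1+\|z\|^2)/p\le M\}$. Split $A_2$ into $k_n=\lceil\log(1/\rho)\rceil$ parts of size $N'=\lfloor N/k_n\rfloor$. Start from $\hat V_0=\mathrm{Id}$ and compute, on the $l$th part,
$$\hat V_l^{-1}=\frac1{2wN'}\sum_i\sum_j\hat J_j\,\chi(Z_i)\,I\{|X_{i0}-\tilde u_j|\le w\}\frac{Z_{ij}Z_{ij}^{\mathrm T}}{\sigma_{\hat V_{l-1}}(Z_{ij})}.$$
Here $X_{i0}$, $Z_i$ and $Z_{ij}$ are the values of $X_0$, $Z$ and $Z_j$ for observation $i$. Set $\hat V=\hat V_{k_n}$ and $\sigma_{ij}=\sigma_{\hat V}(Z_{ij})$.

For a block $B$ of nominal size $N_B$, a scale $\alpha>0$ and $\iota\in\{0,1\}$, define the update
$$\mathcal N(\vartheta;B,\alpha,\iota)=\vartheta+\frac1{N_B}\sum_{i\in B}\sum_j\chi(Z_i)\frac{\hat VZ_{ij}}{\sigma_{ij}}\,\psi_j\Big(y_i,\frac{X_{i0}+Z_{ij}^{\mathrm T}\vartheta}{\alpha\sigma_{ij}\,p/N}+\iota G_i\Big).\tag{2.2}$$
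Thus each observation has its own bandwidth, set by the Lewis matrix.

**Step 3** Let $R_l=2^lK^2$, and let $l_0$ be the least $l\ge0$ with $R_lp/N\ge2w$. Start at $(0,\tilde u)$. For $l=l_0,\dots,1$, apply (2.2) with $\alpha=KR_l$ and $\iota=1$ to $\lfloor2^{-l/2}N/3\rfloor$ unused observations of $A_3$. Call the result $\vartheta_\emptyset$.

**Step 4** Let $\alpha_0=K^{2K}$ and $\alpha_r=(\alpha_{r-1}/r)^{1/2}$. For $S\subset\{1,\dots,K\}$ with $|S|=r\ge1$, define recursively, with $N_{B_k}=N$,
$$\vartheta_S=\frac1r\sum_{k\in S}\mathcal N\big(\vartheta_{S\setminus k};B_k,\alpha_{r-1},I\{r=1\}\big).\tag{2.3}$$
The estimator $(\hat\beta,\hat u)$ is the parameter represented by $\vartheta_{\{1,\dots,K\}}$.

If a step is undefined or the sample is exhausted, the output is arbitrary. This event has probability tending to zero.

**Remark 2.1** The score $\psi_j$ is the usual output function of message passing (see [22]), and goes back to the on-line rule of [13]. Recursion (2.3) is a block version of the cavity idea. Every block is used, but a block is always scored at an estimate that is independent of it.

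### 2.3 Selection of parameters

The bandwidths are explicit, so only $M$ and $K$ need to be chosen. We let $n\to\infty$, then $K\to\infty$, then $M\to\infty$. A diagonal argument gives sequences $M_n,K_n$ with the same limit, uniformly over the design and $\beta$. How slowly they must grow may depend on $g$, $q$, the growth of $p$ and the constant $L$ below.

For fixed $M$ and $K$, Steps 1–4 take $O(np^2+n\log n)$ operations. The maximization offered in Step 0 is not claimed to take polynomial time. For a centered elliptical design with $|E(UI\{Y\le1\})|$ bounded below, linear regression of $I\{Y\le1\}$ on $X$ can be used instead (see [16]). For general links, computational barriers to finding any initial direction are discussed in [5].

## 3 Asymptotic Properties

The functions $g,q$ and the constant $L$ are fixed, while $p$, $\beta$ and $f$ may vary with $n$. We use the following conditions.

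(C1) $p\to\infty$ and $p/n\to0$.

(C2) $g(x)=g_c(x)+\sum_{j=1}^sd_jI\{x\ge u_j\}$, where $s\ge1$, every $d_j\ne0$, and $g_c$ is bounded and Lipschitz.

(C3) $\varepsilon$ is independent of $X$. The function $\ell=\log q$ is twice continuously differentiable on $\mathbb R$, and for every $a>0$,
$$E\sup_{|x|\le a}\{\ell'(\log\varepsilon+x)^2+|\ell''(\log\varepsilon+x)|\}<\infty.$$

(C4) $f$ is continuously differentiable, $E(p/\|X\|^2)^2\le L$, and for every unit vector $a$,
$$\int\frac{(a^{\mathrm T}\nabla f)^2}f\le L,\qquad E\exp\{(a^{\mathrm T}X)^2/L\}\le2.$$

(C5) $f_U(u_j)\ge1/L$ for all $j$.

**Remark 3.1** Condition (C3) covers log-normal errors and the density for which the least product relative error criterion is the likelihood (Cases 2 and 1 of [3]). Condition (C4) holds for $X=\Xi+N(0,c\,\mathrm{Id})$, where $c>0$ is fixed and $\Xi$ is any independent vector of bounded sub-Gaussian norm. It also holds for all mixtures of normal laws with bounded means and with covariance eigenvalues in a compact subset of $(0,\infty)$. After taking logarithms, (1.1) includes the additive single-index model and the canonical change-plane model.

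Conditions (C1)–(C5) are assumed throughout. Constants $c,C$ do not depend on $n$, $\beta$ or $f$, and all charts satisfy $\|b-\beta\|\to0$. We begin with six lemmas.

**Lemma 3.1** *For measurable functions $\phi\ge0$, $r$ and $r'$ of $z$,*
$$\int\phi(z)\sup_xf(x,z)\,\mathrm dz\le C|\phi(Z)|_2,\tag{3.1}$$
$$\int\phi(z)\,|f(r(z),z)-f(r'(z),z)|\,\mathrm dz\le C\,\big|\phi(Z)^2(r-r')(Z)\big|_2^{1/2}.\tag{3.2}$$
*Moreover, for each $j$ and each unit vector $a=(a_0,a_11_j)$ with $a_0\in b^\perp$,*
$$\nu_j\{|a^{\mathrm T}z_j|\ge c,\ \|z_j\|^2\le p/c\}\ge c.\tag{3.3}$$

**Proof** We have $\sup_xf(x,z)\le\int|\partial_xf|\,\mathrm dx$ for almost every $z$, so the Cauchy–Schwarz inequality gives (3.1). In the same way, the left side of (3.2) is at most
$$\sqrt L\,\big(E\phi(Z)^2I\{X_0\text{ lies between }r(Z)\text{ and }r'(Z)\}\big)^{1/2},$$
and (3.1) applies to this expectation.

Both inequalities hold for any unit vector $b$, so every unit linear form of $X$ has a bounded density. If $\|a_0\|\ge\sqrt c$, it follows that $P(|a^{\mathrm T}Z_j|<c)\le C\sqrt c$. Otherwise $|a_1|\ge1/2$, and Chebyshev's inequality gives the same bound. Also $P(\|Z_j\|^2>p/c)\le Cc$. By (3.1), these events have $\nu_j$-mass at most $Cc^{1/4}$. Now (C5) gives (3.3) for small $c$. ∎

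In particular, $\int|a^{\mathrm T}z_j|^k\mathrm d\nu_j\le C_k\|a\|^k$ for all $k$. We use this without further comment.

Let $J_{j,M}$ be the value of $\hat J_j$ when $\hat q_{j,\pm}$ are replaced by the cell probabilities of $g(u_j\pm)+\log\varepsilon$. Define $\mathcal H_M$ as $\mathcal H$, with $J_{j,M}$ and $\chi\,\mathrm d\nu_j$ in place of $J_j$ and $\mathrm d\nu_j$.

**Lemma 3.2** *The Lewis matrix exists, is unique, and has eigenvalues in $[c,C]$ on $b^\perp\times\mathbb R^s$. For large $M$ the same holds for the solution of $V_M^{-1}=\mathcal H_M(V_M)$, and $\|V_M-V\|\to0$ as $M\to\infty$, uniformly in $n$. An $o(1)$ change of the chart or of $\beta$ changes $V$ by $o(1)$ in operator norm.*

**Proof** Since $p/\|Z_j\|^2\le(1+X_0^2)p/\|X\|^2$, the variable $\sqrt p/\|Z_j\|$ is bounded in $L^3$, and $P(\chi=0)\le C/M$. Hölder's inequality, (3.1) and (3.3) give $c\,\mathrm{Id}\preceq\mathcal H(\mathrm{Id})\preceq C\,\mathrm{Id}$.

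Positive definite operators form a complete space under the metric
$$\mathsf t(V,V')=\min\{t:\mathrm e^{-t}V\preceq V'\preceq\mathrm e^tV\}.$$
As in [4], the map $V\mapsto\mathcal H(V)^{-1}$ is monotone and homogeneous of degree $1/2$, so it contracts $\mathsf t$ by the factor $1/2$. Hence it has a unique fixed point $V$, and
$$\mathsf t(V',V)\le2\,\mathsf t(V',\mathcal H(V')^{-1})\quad\text{for all }V'.\tag{3.4}$$
Taking $V'=\mathrm{Id}$ bounds the eigenvalues.

The partitions are nested and generate the Borel sets, so $J_{j,M}\uparrow J_j$ by martingale convergence. Together with the moment bounds above, this shows that $\|\mathcal H_M(V)-\mathcal H(V)\|\to0$ uniformly. Apply (3.4) to $\mathcal H_M$.

Passing from the chart $\beta$ to the chart $b$ multiplies $\nu_j$ by $b^{\mathrm T}\beta$ and maps $z_j$ to $Tz_j$, where
$$T(z,c)=\big((\mathrm{Id}-bb^{\mathrm T})(z-\beta u^{\mathrm T}c),\,c\big).$$
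The Lewis matrix becomes $(b^{\mathrm T}\beta)^{-2}T^{-\mathrm T}VT^{-1}$, and $T$ is within $o(1)$ of the inclusion map. Finally, in a fixed chart, an $o(1)$ change of $\beta$ changes $\mathcal H_M(V_M)$ by $o(1)$, by (3.2). Use (3.4) and let $M\to\infty$. ∎

**Lemma 3.3** *Fix $K$ and a large $M$. The maximizer in Step 0 satisfies $\|b-\beta\|=O_p(\rho)$. For any $b$ with this property, with probability tending to one, Step 1 finds $s$ points and $\|(0,\tilde u)-\vartheta^*\|\le2w$. The frequencies $\hat q_{j,\pm}$ are consistent, and $\|\hat V-V_M\|=o_p(1)$ in the chart $b$.*

**Proof** Slabs in $\mathbb R^p$ have VC dimension $O(p)$. Hence all the empirical probabilities in Steps 0–1 have uniform error $O_p(\rho^3)$ (see [24, Section 8.3]).

The function $x\mapsto f_U(x)P(Y\le1\mid U=x)$ is Hölder of order $1/2$ between the $u_j$, by (3.2). Its jumps at the $u_j$ are bounded away from zero, since $q>0$. Thus the population contrast at $(\beta,u_j)$ is at least $c$ for small windows.

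Let $a$ make an angle with $\beta$ whose sine is $\lambda>0$. There is $v\perp\beta$ with $a^{\mathrm T}v=1$ and $\|v\|=1/\lambda$. Translation by $\rho^2v$ preserves $U$ and maps one slab of $\mathcal C_{\rho^2}(a,x)$ onto the other. The population contrast is therefore at most the integral of $|v^{\mathrm T}\nabla f|$ over the two slabs, which is at most $C\rho/\lambda$. The empirical error is $O_p(\rho)$, so the maximizer has $\lambda=O_p(\rho)$.

By (3.1) and the tail bound in (C4), replacing $b^{\mathrm T}X$ by $U$ changes the probability of any window by $O_p(\rho)$, uniformly. Hence $\mathcal C_w(b,x)=O_p(\rho^{1/4})$ uniformly over points at distance more than $w$ from the jumps, while $\mathcal C_w(b,u_j)\ge c-o_p(1)$. So Step 1 selects exactly one point within $w$ of each jump. The windows defining $\hat q_{j,\pm}$ then lie on the correct sides, which gives consistency.

In Step 2, condition on the past and suppose that $\mathsf t(\hat V_{l-1},V_M)$ is bounded. By (3.2), the mean of $\hat V_l^{-1}$ is $\mathcal H_M(\hat V_{l-1})+o_p(1)$, uniformly in $l$. Bernstein's inequality on a net of the sphere bounds its deviation by $Cw^{-1}\{(p+k_n)/N'\}^{1/2}=o(1)$, except with probability $2\mathrm e^{-k_n}$. By induction,
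$$\mathsf t(\hat V_l,V_M)\le\tfrac12\mathsf t(\hat V_{l-1},V_M)+o_p(1)$$
simultaneously for $l\le k_n$. Since $k_n\to\infty$, the last claim follows. ∎

We next define the notion of normality that the recursion preserves. On $\mathbb R^{p+s}$, let $\|x\|_*=\sqrt{p+s}\max_l|x_l|$, so that $\|x\|_*\ge\|x\|$. Let $\mathcal T$ consist of the twice differentiable functions with
$$|\Psi|\le1,\quad\|\nabla\Psi\|\le1,\quad\|\nabla^2\Psi\|\le1,\quad\|\nabla^2\Psi(x)-\nabla^2\Psi(x')\|\le\|x-x'\|_*.$$
Put $\mathsf d(e,\gamma)=\sup_{\Psi\in\mathcal T}|E\Psi(e)-E\Psi(\gamma)|$, and write $e\simeq\gamma$ if this tends to zero. The relation is unaffected by perturbations of Euclidean norm $o_p(1)$.

**Lemma 3.4** *Let $V'$ have eigenvalues in $[c,C]$ on $b^\perp\times\mathbb R^s$, let $\sigma_j=\sigma_{V'}(z_j)$, and suppose that $e\simeq\gamma\sim N(0,V'/p)$. Let $\phi$ have bounded derivatives of orders 1 to 3, and put $\bar\phi=\phi-E\phi(G)$. For fixed $M$ and deterministic $A$ with $\|A\|\le C$, the following are all $o_p(1)$:*
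$$\text{(a) }\ e^{\mathrm T}Ae-\frac{\mathrm{tr}(AV')}p,\qquad\text{(b) }\ \Big\|\int z_j\Big\{\bar\phi\Big(\frac{z_j^{\mathrm T}e}{\sigma_j}\Big)-E\phi'(G)\frac{z_j^{\mathrm T}e}{\sigma_j}\Big\}\chi\,\mathrm d\nu_j\Big\|,$$
$$\text{(c) }\ \int\sigma_j\bar\phi\Big(\frac{z_j^{\mathrm T}e}{\sigma_j}\Big)\chi\,\mathrm d\nu_j,\qquad\text{(d) }\ \Big\|\int\frac{z_jz_j^{\mathrm T}}{\sqrt p\,\sigma_j}\bar\phi\Big(\frac{z_j^{\mathrm T}e}{\sigma_j}\Big)\chi\,\mathrm d\nu_j\Big\|_F.$$

**Proof** Let $\Theta$ be smooth and nondecreasing, zero at $0$, positive on $(0,\infty)$ and constant on $[1,\infty)$. For (a) we may assume $A\succeq\mathrm{Id}$, by taking differences. Then $\Theta(\{x^{\mathrm T}Ax-\mathrm{tr}(AV')/p\}^2)$ is a bounded multiple of a member of $\mathcal T$, and its mean at $\gamma$ tends to zero.

Each integral in (b)–(d) has the form $R(e)$, where
$$R(x)=\int\Omega(z)\,\tilde\phi(z_j^{\mathrm T}x/\sigma_j)\,\chi\,\mathrm d\nu_j$$
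takes values in a Hilbert space, and $\int\langle\Omega,a\rangle^2\chi\,\mathrm d\nu_j\le C$ for unit $a$. In case (d) this follows by diagonalizing $a$. Hence the first three derivatives of $R$ are bounded, and $\Theta(\|R\|^2)$ is a bounded multiple of a member of $\mathcal T$. It suffices to show that $E\|R(\gamma)\|^2\to0$.

The variables $z_j^{\mathrm T}\gamma/\sigma_j$ are standard normal, with correlations $\varrho=z_j^{\mathrm T}V'z_j'/(p\sigma_j\sigma_j')$. Under two independent copies of $\chi\,\mathrm d\nu_j$, all $L^k$ norms of $\sqrt p\,\varrho$ and of $z_j^{\mathrm T}z_j'/\sqrt p$ are bounded. The Hermite expansion of $\tilde\phi$ gives
$$E\|R(\gamma)\|^2\le C\iint|\langle\Omega(z),\Omega(z')\rangle|\,|\varrho|^k\,\chi\chi'\,\mathrm d\nu_j\,\mathrm d\nu_j,$$
with $k=2$ in (b) and $k=1$ in (c) and (d). Each bound is $O(p^{-1/2})$. ∎

Part (b) is a form of the almost linearity of high-dimensional projections found by Hall and Li [9].

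In the next two lemmas we condition on $A_1$ and $A_2$. We treat $b$, $\hat q_{j,\pm}$ and $\hat V$ as deterministic sequences with the properties in Lemma 3.3, and allow constants to depend on $M$. The cell probabilities are bounded below, so $\psi_j$ and its $t$-derivatives decay faster than any power of $t$. Define
$$m_j(x)=\int\sum_y\hat q_{j,\mathrm{sgn}(t+x)}(y)\psi_j(y,t)\,\mathrm dt,\qquad\kappa_j(x)=\int\sum_y\hat q_{j,\mathrm{sgn}(t+x)}(y)\psi_j(y,t)^2\,\mathrm dt.$$
These functions and all their derivatives are bounded. Since $P(t+G>0)=\Phi(t)$ and $m_j'(x)=\sum_y(\hat q_{j,+}-\hat q_{j,-})(y)\psi_j(y,-x)$, we have
$$Em_j(G)=0,\qquad Em_j'(G)=E\kappa_j(G)=\hat J_j.\tag{3.5}$$
Put $m_j^\iota(x)=Em_j(x+\iota G)$, define $\kappa_j^\iota$ likewise, and let $\sigma_j=\sigma_{\hat V}(z_j)$. By Lemma 3.3,
$$\sum_j\hat J_j\int z_jz_j^{\mathrm T}\sigma_j^{-1}\chi\,\mathrm d\nu_j=\hat V^{-1}+o(1).\tag{3.6}$$

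We measure errors by $x=(N/p)(\vartheta^*-\vartheta)$. Let $o=(X,y,G)$ denote an observation, let $\Lambda$ be $N$ times its law, and put $t_j=(N/p)(X_0+Z_j^{\mathrm T}\vartheta^*)$. Update (2.2) replaces $x$ by $x-(N/N_B)\sum_{i\in B}\xi(o_i;x)$, where
$$\xi(o;x)=\frac1p\sum_j\chi(Z)\frac{\hat VZ_j}{\sigma_j}\,\psi_j\Big(y,\frac{t_j-Z_j^{\mathrm T}x}{\alpha\sigma_j}+\iota G\Big).$$

**Lemma 3.5** *For unit $a$, all $x,x'$ and $k\ge1$, with constants independent of $\alpha$ and $K$,*
$$\int|a^{\mathrm T}\xi(o;x)|^k\mathrm d\Lambda\le C_kp^{1-k}\alpha,\qquad\int|a^{\mathrm T}\{\xi(o;x)-\xi(o;x')\}|^k\mathrm d\Lambda\le C_k(p\alpha)^{1-k}\|x-x'\|^k.\tag{3.7}$$
*If $h=\alpha p/N\to0$, then uniformly for $\|x\|/\alpha$ bounded,*
$$\int\xi\,\mathrm d\Lambda=\alpha\hat V\sum_j\int z_j\,m_j^\iota\Big(\frac{z_j^{\mathrm T}x}{\alpha\sigma_j}\Big)\chi\,\mathrm d\nu_j+o(\alpha),\tag{3.8}$$
$$p\int\xi\xi^{\mathrm T}\mathrm d\Lambda=\alpha\hat V\Big\{\sum_j\int\frac{z_jz_j^{\mathrm T}}{\sigma_j}\kappa_j^\iota\Big(\frac{z_j^{\mathrm T}x}{\alpha\sigma_j}\Big)\chi\,\mathrm d\nu_j\Big\}\hat V+o(\alpha).\tag{3.9}$$

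**Proof** In the $j$th term, for fixed $Z$, change the variable from $X_0$ to $t=(t_j-Z_j^{\mathrm T}x)/(\alpha\sigma_j)$. The Jacobian is $h\sigma_j$, and $Nh=p\alpha$. On $\{\chi=1\}$, $\sigma_j$ is bounded above and below. Then (3.7) follows from (3.1) and
$$\int|\psi_j(y,t+v)-\psi_j(y,t)|^k\,\mathrm dt\le C_k|v|^k.$$

For (3.8) and (3.9), test against unit vectors. By (3.2), replacing $f(X_0,z)$ by $f(-z_j^{\mathrm T}\vartheta^*,z)$ costs $O(\alpha\sqrt h)$. The conditional cell probabilities differ from $\hat q_{j,\mathrm{sgn}(t_j)}$ by at most $o(1)+C|U-u_j|$, and
$$|U-u_j|\le h(\sigma_j|t|+|Z_j^{\mathrm T}x|/\alpha).$$
Replacing them therefore costs $o(\alpha)$. These two replacements give the stated main terms. In a product belonging to two different jumps, one argument of $\psi$ exceeds $c/h-|G|$ in absolute value. Such a product contributes $O(h^2N/p)=o(\alpha)$ to (3.9). ∎

**Lemma 3.6** *Fix $M$ and $K$. Let $e_S$ be the rescaled error of recursion* (2.3) *when it is started at $\vartheta^*$. Then for $|S|=r\ge1$,*
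$$e_S/\alpha_r\simeq N(0,\hat V/p).$$

**Proof** Constants may now depend on $K$. Regard $B_1,\dots,B_K$ as one Poisson process $\Pi$ whose points carry a block label, and keep the notation $o$ and $\Lambda$ for its points and intensity. Let $D_o$ denote the change in a functional caused by adding the point $o$.

For $o$ with label $k\in S$, put $\zeta(o)=r^{-1}\xi(o;e_{S\setminus k})$, and put $\zeta(o)=0$ otherwise. Then $e_S=b_S-W$, where
$$b_S=\frac1r\sum_{k\in S}e_{S\setminus k}-\int\zeta\,\mathrm d\Lambda,\qquad W=\mathcal I(\zeta):=\int\zeta\,\mathrm d(\Pi-\Lambda).$$
The value $\zeta(o)$ does not depend on the block to which $o$ belongs. The same is true of $D_{o'}\zeta(o)$ for fixed $o'$. For such fields, Mecke's formula (see [14, Chapter 4]) and direct subtraction give
$$E\{F\,\mathcal I(\zeta)\}=E\int(D_oF)\,\zeta(o)\,\mathrm d\Lambda,\qquad D_oW=\zeta(o)+\mathcal I(D_o\zeta).\tag{3.10}$$

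(i) *Stability.* Put $\omega(o)=\sum_j(1+|t_j|)^{-2}$ and $\mathrm d\mu=p^{-1}\omega\,\mathrm d\Lambda$. By (3.1), $\mu$ has bounded mass, and unit linear forms of $Z_j$ have bounded moments under $\mu$. In this proof, $L^k$ norms refer to the product of the law of $\Pi$ with $\mu(\mathrm do)\mu(\mathrm do')$.

Write
$$\zeta(o)=p^{-1}\omega(o)\sum_jc_j(o)\hat VZ_j.$$
Regard $c_j$ as a function of $x=e_{S\setminus k}$, and put $\mathcal P(x)=(1+|Z_j^{\mathrm T}x|)^2(1+|G|)^2$. The decay of $\psi_j$ and of its derivative gives
$$|c_j(x)|\le C\mathcal P(x),\qquad|c_j(x)-c_j(x')|\le C\{\mathcal P(x)+\mathcal P(x')\}|Z_j^{\mathrm T}(x-x')|.\tag{3.11}$$
We claim that for all even $k$ and unit $a$,
$$|e_S|_k\le C_k,\qquad|D_oe_S|_k\le C_kp^{-1/2},\qquad|a^{\mathrm T}D_oW|_k\le C_kp^{-1}.\tag{3.12}$$

Use induction on $r$, starting from $e_\emptyset=0$. Conditionally on the other blocks, the integral over one block satisfies Rosenthal's inequality
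$$E|\mathcal I(\phi)|^k\le C_k\Big\{\Big(\int\phi^2\mathrm d\Lambda\Big)^{k/2}+\int|\phi|^k\mathrm d\Lambda\Big\}.$$
With (3.7), this gives $|a^{\mathrm T}W|_k\le C_kp^{-1/2}$ and
$$|a^{\mathrm T}\mathcal I(D_o\zeta)|_k\le C_kp^{-1/2}\sum_{l\in S}|D_oe_{S\setminus l}|_k\le C_kp^{-1}.$$
Also $|a^{\mathrm T}\zeta(o)|_k\le C_k/p$ by (3.11), since $o$ is independent of $\Pi$. This proves the third bound in (3.12). The other two follow by summing over coordinates and applying (3.7) with $k=1$ to $b_S$.

Taking a maximum over coordinates with $k\ge4$, and using (3.11) again, we also obtain
$$\big|\,\|D_oW\|_*\big|_k\le C_kp^{-1/4},\qquad|c_j(o)|_k\le C_k,\qquad|D_{o'}c_j(o)|_k\le C_kp^{-1/2}.\tag{3.13}$$

(ii) *Mean and covariance.* We now prove the lemma by induction on $r$. Put $Q=\int\zeta\zeta^{\mathrm T}\mathrm d\Lambda$ and $\Sigma=\alpha_r^2\hat V/p$. Then
$$\|b_S\|=o_p(1),\qquad E\|Q-\Sigma\|_{\rm tr}\to0,\tag{3.14}$$
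where $\|\cdot\|_{\rm tr}$ is the trace norm. For $r=1$, this follows from (3.5), (3.6), (3.8) and (3.9) at $x=0$ and $\iota=1$. For $r\ge2$, use the same formulas together with the induction hypothesis, Lemma 3.4(b) for $m_j$ and Lemma 3.4(d) for $\kappa_j$. Here we use $\alpha_r^2=\alpha_{r-1}/r$, the inequality $\|\cdot\|_{\rm tr}\le\sqrt{p+s}\,\|\cdot\|_F$, and the deterministic bound $\mathrm{tr}\,Q\le C$ from (3.7).

(iii) *Normality.* We follow the Malliavin–Stein approach of [21]. For $\Psi\in\mathcal T$ and $\gamma\sim N(0,\Sigma)$, put
$$\Psi_0(x)=-\int_0^\infty\big\{E\Psi(\mathrm e^{-t}x+\sqrt{1-\mathrm e^{-2t}}\,\gamma)-E\Psi(\gamma)\big\}\,\mathrm dt.$$
This function satisfies the derivative bounds defining $\mathcal T$, and
$$\mathrm{tr}(\Sigma\nabla^2\Psi_0(x))-x^{\mathrm T}\nabla\Psi_0(x)=\Psi(x)-E\Psi(\gamma).$$
Let $A=\nabla^2\Psi_0(W)$. By (3.10) and Taylor's formula,
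$$EW^{\mathrm T}\nabla\Psi_0(W)=E\,\mathrm{tr}(AQ)+E\int\zeta(o)^{\mathrm T}A\,\mathcal I(D_o\zeta)\,\mathrm d\Lambda+O\Big(E\int\|\zeta\|\,\|D_oW\|\,\|D_oW\|_*\,\mathrm d\Lambda\Big).$$
Since $\omega\,\mathrm d\Lambda=p\,\mathrm d\mu$, the remainder is $O(p\cdot p^{-1/2}p^{-1/2}p^{-1/4})=o(1)$.

A second use of (3.10) turns the middle term into
$$E\iint\big[AD_{o'}\zeta(o)+(D_{o'}A)\{\zeta(o)+D_{o'}\zeta(o)\}\big]^{\mathrm T}D_o\zeta(o')\,\mathrm d\Lambda\,\mathrm d\Lambda.$$
This is a sum over $j,j'$ of integrals, against the product measure of part (i), of
$$D_{o'}c_j(o)\,D_oc_{j'}(o')\,Z_j^{\mathrm T}\hat VA\hat VZ'_{j'}$$
and of
$$\{c_j(o)+D_{o'}c_j(o)\}\,D_oc_{j'}(o')\,Z_j^{\mathrm T}\hat V(D_{o'}A)\hat VZ'_{j'}.$$
The vector $Z_j$ is independent of $(A,D_{o'}A,Z'_{j'})$, and $\|D_{o'}A\|\le\|D_{o'}W\|_*$. So the two bilinear forms have $L^k$ norms $O(p^{1/2})$ and $O(p^{1/4})$. By (3.13) and Hölder's inequality, the two integrals are $O(p^{-1/2})$ and $O(p^{-1/4})$.

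With (3.14), this gives $W\simeq\gamma$. Since $\gamma$ is symmetric, $e_S\simeq\gamma$. ∎

**Theorem 3.1** *Let $\hat e=(n/p)(\hat\beta-\beta,\hat u-u)$. Under* (C1)–(C5),
$$\lim_{M\to\infty}\limsup_{K\to\infty}\limsup_{n\to\infty}\ \sup_{f,\beta}\Big[\mathsf d\big(\hat e,N(0,V/p)\big)+E\min\{1,\|\hat V-V\|\}\Big]=0,$$
*where the supremum is over all $(f,\beta)$ satisfying* (C4) *and* (C5).

**Proof** It suffices to argue along an arbitrary sequence of $(f,\beta)$. Constants here depend on $M$ but not on $K$.

Suppose that stage $l$ of Step 3 starts with $\|x\|\le R_l$. By (3.5), $m_j^1(v)=\hat J_jv+O(v^2)$. Thus (3.6) and (3.8) give
$$\Big\|x-\int\xi(o;x)\,\mathrm d\Lambda\Big\|\le C\|x\|^2/\alpha+o(\alpha).\tag{3.15}$$
The bandwidths satisfy $h\le4Kw\to0$, so the remainder is uniform in $l$. With $\alpha=KR_l$, the right side is at most $R_l/4$ for large $K$ and $n$.

By (3.7), the total variance of the update is at most $C2^{l/2}KR_l$. The new error therefore exceeds $R_{l-1}=R_l/2$ with probability at most $C2^{-l/2}/K$. Summing over $l$, the error $x_\emptyset$ of $\vartheta_\emptyset$ satisfies $\|x_\emptyset\|\le K^2$ with probability at least $1-C/K-o(1)$.

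Condition on such a value, and compare the errors $x_S$ of Step 4 with the errors $e_S$ of Lemma 3.6. For $|S|=1$, (3.7) and (3.15) give
$$|x_S-e_S|_2\le CK^4\alpha_0^{-1/2}+o(1).$$
By induction, $\alpha_r\ge1/K$ for $r\le K$. Each block is independent of the estimates at which it is scored. Hence, by (3.7), each later level multiplies this distance by at most $C(1+\alpha_{r-1}^{-1/2})\le C\sqrt K$. For $S=\{1,\dots,K\}$ we obtain
$$\limsup_n|x_S-e_S|_2\le(C\sqrt K)^KK^{4-K}=o(1/K)\qquad(K\to\infty).$$
Moreover,
$$\log(K\alpha_K)=2^{-K}\log(K\alpha_0)+\sum_{l=0}^{K-1}2^{-l-1}\log\frac K{K-l}\to0.$$

Near $\vartheta^*$, the derivative of the chart is within $o(1)$ of the inclusion map. So $\hat e=-(K+4)x_S+o_p(1)$. Lemma 3.6 now shows that the conditional distance from $\hat e$ to $N(0,\hat V/p)$ vanishes as $n\to\infty$ and then $K\to\infty$. Finally,
$$\mathsf d\big(N(0,\hat V/p),N(0,V/p)\big)\le C\|\hat V^{1/2}-V^{1/2}\|,$$
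and Lemmas 3.2 and 3.3 complete the proof. ∎

For a unit vector $\check\beta$ and locations $\check u$, define
$$\mathcal E_j(\check\beta,\check u)=\int I\{(x^{\mathrm T}\check\beta-\check u_j)(x^{\mathrm T}\beta-u_j)<0\}f(x)\,\mathrm dx.$$

**Theorem 3.2** *Assume* (C1)–(C5), *and take sequences $M_n,K_n$ along which the supremum in Theorem 3.1 tends to zero.*

(i) *For deterministic $A$ with $\|A\|\le1$, $\ \hat e^{\mathrm T}A\hat e=\mathrm{tr}(AV)/p+o_p(1)$.*

(ii) *For each $j$,*
$$\frac np\mathcal E_j(\hat\beta,\hat u)=\sqrt{\frac2\pi}\int\sigma_V(z_j)\,\mathrm d\nu_j+o_p(1).$$
*Consequently, $(n/p)\sum_jJ_j\mathcal E_j(\hat\beta,\hat u)\to\sqrt{2/\pi}$ in probability.*

(iii) *The studentized coordinates satisfy*
$$\frac1p\sum_{l=1}^p\sup_x\Big|P\Big\{\frac{n(\hat\beta_l-\beta_l)}{(p\hat V_{ll})^{1/2}}\le x\Big\}-\Phi(x)\Big|\to0.$$

**Proof** Part (i) is Lemma 3.4(a).

For (ii), let $\check e=(n/p)(\check\beta-\beta,\check u-u)$ be bounded. Given $Z=z$, the two classifications disagree when $X_0$ lies between $-z_j^{\mathrm T}\vartheta^*$ and $-z_j^{\mathrm T}\check\vartheta$. By (3.2), uniformly in $\check e$,
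$$\frac np\mathcal E_j(\check\beta,\check u)=\int|z_j^{\mathrm T}\check e|\,\mathrm d\nu_j+o(1).\tag{3.16}$$
Apply Lemma 3.4(c) with $\phi(x)=(x^2+\epsilon)^{1/2}$ and an arbitrary fixed truncation $\chi$. Then let $\epsilon\to0$ and remove the truncation. The second assertion follows from (2.1).

For (iii), let each $\phi_l$ be bounded by one together with its first three derivatives. Then $p^{-1}\sum_l\phi_l(\sqrt p\,x_l)$ belongs to $\mathcal T$. Each $\phi_l$ can be chosen separately, so the average of the corresponding distances from $\sqrt p\,\hat e_l$ to $N(0,V_{ll})$ tends to zero. We have $V_{ll}\ge c(1-\beta_l^2)\ge c/2$ for all but at most one $l$. Smoothing indicator functions and using $\|\hat V-V\|=o_p(1)$ gives the claim. ∎

We turn to optimality. Fix $(f,\beta_0)$ satisfying (C4) and (C5). From now on the chart, $V$, $\nu_j$ and $\sigma_j=\sigma_V(z_j)$ are those of $\beta_0$. Put
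$$\delta=p/n,\qquad H=\sum_jJ_j\int zz^{\mathrm T}\sigma_j^{-1}\,\mathrm d\nu_j,\qquad\bar z=H^{-1/2}z.$$
The operator $H$ on $\beta_0^\perp$ is a diagonal block of $V^{-1}$, so its eigenvalues lie in $[c,C]$. For $\tau>0$ we use the prior
$$\beta(\theta)=\frac{\beta_0+\delta H^{-1/2}\theta}{c(\theta)},\qquad\theta\sim N\Big(0,\frac{\mathrm{Id}}{p\tau}\Big)\text{ on }\beta_0^\perp,\tag{3.17}$$
where $c(\theta)$ is the norm of the numerator.

We first study an idealized experiment $\mathcal D_\lambda$. It consists of Poisson points $(j,t,z)$, $t\in\mathbb R$, with intensity $\lambda p\,\mathrm dt\,\nu_j(\mathrm dz)$. Each point has the mark
$$d_jI\{t+\bar z^{\mathrm T}\theta\ge0\}+\log\varepsilon,$$
with independent errors. Its likelihood ratios are almost surely finite products. Let $\bar\theta$ and $C_\tau$ be the posterior mean and covariance given $\mathcal D_1$, and let $v(\tau)=E\,\mathrm{tr}\,C_\tau$.

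We also use the auxiliary observation $\mathcal G_r=r\theta+B_r/\sqrt p$, where $B$ is an independent standard Brownian motion. Write $\mathsf I$ for mutual information. For any data $\mathcal S$ independent of $B$, let $C(r)$ be the posterior covariance given $(\mathcal S,\mathcal G_r)$. The identity of [8] and the standard filtering formula, which underlies stochastic localization (see [6]), state that
$$\mathsf I(\theta;\mathcal G_r\mid\mathcal S)=\frac p2\int_0^rE\,\mathrm{tr}\,C(r')\,\mathrm dr',\qquad E\,\mathrm{tr}\{C(0)-C(r)\}=p\int_0^rE\|C(r')\|_F^2\,\mathrm dr'.\tag{3.18}$$

**Lemma 3.7** *For every $\tau>0$, $\liminf_nv(\tau)\ge1-2\tau$.*

**Proof** (i) *Two invariances.* Given $\mathcal G_r$, the prior is normal with some mean $m$ and with $\tau+r$ in place of $\tau$. The shift $t\mapsto t+\bar z^{\mathrm T}m$ preserves the Poisson intensity. Thus observing $\mathcal G_r$ is equivalent, up to translation, to replacing $\tau$ by $\tau+r$. Next, multiplying $\theta$ and $t$ by $\sqrt\tau$ changes $(\tau,\lambda)$ into $(1,\lambda/\sqrt\tau)$.

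It follows that $v$ is nonincreasing and that $\tau v(\tau)$ is nondecreasing. Since $v(\tau)\le1/\tau$, these facts and (3.18) give
$$0\le v(\tau)-v(\tau+r)\le r/\tau^2,\qquad E\|C_\tau\|_F^2\le\frac1{p\tau^2}\quad\text{for almost every }\tau.\tag{3.19}$$

Let $h_j(\pi)$ be the mutual information between a Bernoulli$(\pi)$ variable $\mathsf b$ and $d_j\mathsf b+\log\varepsilon$. It is concave, and $0\le h_j(\pi)\le2\sqrt{\pi(1-\pi)}$. Put
$$\mathsf G(\tau,\lambda)=\sum_jE\iint h_j\big(P\{t+\bar z^{\mathrm T}\theta\ge0\mid\mathcal D_\lambda\}\big)\,\mathrm dt\,\mathrm d\nu_j.$$
The chain rule gives $\mathsf I(\theta;\mathcal D_\lambda)=p\int_0^\lambda\mathsf G(\tau,l)\,\mathrm dl$. To justify it, first keep only the points with $|t|\le R$ and then let $R\to\infty$. By concavity, the expected integrand is dominated by its value under the prior, which is integrable.

By scaling, the $\tau$-derivative of $p^{-1}\mathsf I(\theta;\mathcal D_1)$ is $-\mathsf G(\tau,1)/(2\tau)$. Expanding $\mathsf I(\theta;\mathcal D_1,\mathcal G_r)$ in its two orders shows that it also equals $v(\tau)/2-(p-1)/(2p\tau)$. Hence
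$$\tau v(\tau)+\mathsf G(\tau,1)=\frac{p-1}p\quad\text{for almost every }\tau.\tag{3.20}$$
Call $\tau$ *good* if (3.19) and (3.20) hold at $\tau$ for every $n$. Almost every $\tau$ is good, and by monotonicity it suffices to treat good values. Constants below may depend on $\tau$.

(ii) *Quadratic forms of the error concentrate.* Let $e=\theta-\bar\theta$ and $0\preceq A\preceq\mathrm{Id}$. Add the observation $rA^{1/2}\theta+B_r/\sqrt p$, where $r\le1$, and let $e_r$ be the error of the new posterior mean. Let $\mathcal L(x)$ be the likelihood ratio of $\theta+x$ to $\theta$ in $\mathcal D_1$, and put
$$F_r=\frac1p\log\int\mathcal L(x)\exp\Big\{-\frac{p\tau}2\|x\|^2-p\tau\theta^{\mathrm T}x+\sqrt p\,x^{\mathrm T}A^{1/2}B_r-\frac{pr}2x^{\mathrm T}Ax\Big\}\mathrm dx.$$
The normalized integrand is the posterior density, centered at the true $\theta$. The field $\mathcal L$ depends only on the Poisson process of the points $(j,t+\bar z^{\mathrm T}\theta,z,\varepsilon)$, which is independent of $(\theta,B)$.

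By the Gaussian Poincaré inequality, $\theta$ and $B_r$ contribute at most $C/p$ to $\mathrm{Var}\,F_r$. For the Poisson process we use the inequality $\mathrm{Var}\,F\le E\int(D_oF)^2$, the integral being against the intensity (see [14, Chapter 18]).

Adding a point changes $pF_r$ by $\log(1-\pi+\pi\mathsf r)$. Here $\pi$ is the posterior probability of the wrong side, and $\mathsf r=q(\log\varepsilon\pm d_j)/q(\log\varepsilon)$. The square of this change is at most $\pi(\mathsf r+\log^2\mathsf r)$, whose mean over $\varepsilon$ is at most $C\pi$. Also $\int\pi\,\mathrm dt$ is the posterior mean of $|\bar z^{\mathrm T}x|$, whose $\nu_j$-integral has bounded expectation. Therefore $\mathrm{Var}\,F_r\le C/p$.

Itô's formula gives
$$\mathrm dF_r=-p^{-1/2}e_r^{\mathrm T}A^{1/2}\mathrm dB_r-\tfrac12e_r^{\mathrm T}Ae_r\,\mathrm dr.$$
So $\int_0^\epsilon e_r^{\mathrm T}Ae_r\,\mathrm dr$ has variance at most $C/p$. The added observation is no more informative than $\mathcal G_r$, so $E\|e_r-e\|^2\le r/\tau^2$ by (3.19). Thus $e^{\mathrm T}Ae$ is within $C\sqrt\epsilon$ in $L^1$ of $\epsilon^{-1}\int_0^\epsilon e_r^{\mathrm T}Ae_r\,\mathrm dr$. Let $n\to\infty$ and then $\epsilon\to0$. By linearity in $A$,
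$$\sup_{\|A\|\le1}E\big|e^{\mathrm T}Ae-Ee^{\mathrm T}Ae\big|\to0.\tag{3.21}$$

(iii) *Posterior variances are asymptotically deterministic.* Put $\Delta=C_\tau-EC_\tau$. Conditioning in (3.21) gives $\mathrm{tr}(A\Delta)=o_p(1)$ for bounded deterministic $A$.

The positive semidefinite kernel $(\bar z^{\mathrm T}\bar z')^2/p$ on $L^2(\nu_j)$ has bounded Hilbert–Schmidt norm. So its $k$th eigenvalue is at most $Ck^{-1/2}$. Let $\phi_k$ be its orthonormal eigenfunctions, and put $A_k=\int\phi_k\bar z\bar z^{\mathrm T}\mathrm d\nu_j$. Then $\|A_k\|\le C$. The singular value decomposition of the map $\Delta\mapsto\bar z^{\mathrm T}\Delta\bar z$ gives, for every $m$,
$$\int(\bar z^{\mathrm T}\Delta\bar z)^2\,\mathrm d\nu_j\le\sum_{k\le m}\mathrm{tr}(A_k\Delta)^2+\frac{Cp}{\sqrt{m+1}}\|\Delta\|_F^2.$$
By (3.19), the left side has bounded mean and tends to zero in probability. Hence
$$E\int|\bar z^{\mathrm T}(C_\tau-EC_\tau)\bar z|\,\mathrm d\nu_j\to0.\tag{3.22}$$

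(iv) *Posterior projections are normal.* Draw $z$ from the normalized measure $\nu_j$, independently of everything else. Choose good values $\tau=\tau_0<\dots<\tau_k$ with gaps at most $\epsilon$ and with $\tau_k\ge1/\epsilon$. Let $\mathcal F_i$ be generated by $z$, $\mathcal D_1$ and $\mathcal G$ up to time $\tau_i-\tau$. Put $e^i=\theta-E(\theta\mid\mathcal F_i)$ and $\Delta_i=e^i-e^{i+1}$. The $\Delta_i$ are martingale differences, and
$$\|\Delta_i\|^2=\|e^i\|^2-\|e^{i+1}\|^2-2\Delta_i^{\mathrm T}e^{i+1}=v(\tau_i)-v(\tau_{i+1})+o_p(1).$$
Here the squared norms are handled by (3.21). The cross term is conditionally centered, and its conditional variance is $o_p(1)$ by (3.19). All moments of $\|\Delta_i\|$ are bounded, so
$$\limsup_n\sum_iE|\bar z^{\mathrm T}\Delta_i|^3\le C\limsup_n\sum_i\{v(\tau_i)-v(\tau_{i+1})\}^{3/2}\le C\sqrt\epsilon.$$

By (3.22), the conditional variance of $\bar z^{\mathrm T}\Delta_i$ given $\mathcal F_i$ is within $o(1)$ in $L^1$ of $s_i^2=\bar z^{\mathrm T}(EC_{\tau_i}-EC_{\tau_{i+1}})\bar z$. For real $a$, Taylor's formula then gives
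$$E\big|E(\mathrm e^{\mathrm ia\bar z^{\mathrm T}\Delta_i}\mid\mathcal F_i)-\mathrm e^{-a^2s_i^2/2}\big|\le C_aE|\bar z^{\mathrm T}\Delta_i|^3+o(1).$$
Apply this successively for $i=k-1,\dots,0$, and note that $E(\bar z^{\mathrm T}e^k)^2\le C\epsilon$. Let $n\to\infty$ and then $\epsilon\to0$. We find that the Lévy distance between the posterior law of $\bar z^{\mathrm T}e$ and $N(0,\bar\sigma(z)^2)$ tends to zero in probability, where $\bar\sigma(z)^2=\bar z^{\mathrm T}(EC_\tau)\bar z$.

(v) *Conclusion.* For a real random variable $\Xi$, consider $\int h_j(P\{t+\Xi\ge0\})\,\mathrm dt$. This functional of the law of $\Xi$ is translation invariant. By the bound on $h_j$, it is at most $C|\Xi|_4$, and it is weakly continuous on sets of laws with bounded fourth moment.

Its value at $N(0,\sigma^2)$ is $\sigma J_j$. Indeed,
$$-h_j''(\pi)=\int\frac{\{q(y-d_j)-q(y)\}^2}{\pi q(y-d_j)+(1-\pi)q(y)}\,\mathrm dy,\qquad h_j(\pi)=-\int_0^1(\pi\wedge x)(1-\pi\vee x)h_j''(x)\,\mathrm dx,$$
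and $\int\Phi(t\wedge t')\Phi(-(t\vee t'))\,\mathrm dt=\varphi(t')$.

Part (iv) and uniform integrability now give $\mathsf G(\tau,1)=\sum_jJ_j\int\bar\sigma\,\mathrm d\nu_j+o(1)$. By the Cauchy–Schwarz inequality, (2.1) and the definition of $H$,
$$\Big(\sum_jJ_j\int\bar\sigma\,\mathrm d\nu_j\Big)^2\le\Big(\sum_jJ_j\int\sigma_j\,\mathrm d\nu_j\Big)\Big(\sum_jJ_j\int\frac{\bar\sigma^2}{\sigma_j}\,\mathrm d\nu_j\Big)=(1+o(1))\,v(\tau).$$
So (3.20) yields $1\le\tau v(\tau)+\sqrt{v(\tau)}+o(1)$, which implies the lemma. ∎

**Remark 3.2** Identity (3.20) is a version, exact for every $p$, of the $p/n$ law for logarithmic loss in [1]. Deriving concentration of the error from that of the free energy, as in part (ii), is a standard idea (see [2]). What replaces independence of the coordinates here is the continuity in (3.19), together with parts (iii) and (iv).

**Lemma 3.8** *Let $\mathcal S$ be the sample from* (1.1) *under the prior* (3.17). *For fixed $\tau>0$ and $r\ge0$,*
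$$\mathsf I(\theta;\mathcal S,\mathcal G_r)=\mathsf I(\theta;\mathcal D_1,\mathcal G_r)+o(p).$$

**Proof** Put $t_j=(X_0-u_j)/\delta$ and $\mathsf b_j=I\{U\ge u_j\}$. Then
$$\mathsf b_j=I\{t_j+\bar Z^{\mathrm T}\theta\ge u_j(c(\theta)-1)/\delta\},\qquad0\le c(\theta)-1\le C\delta^2\|\theta\|^2.\tag{3.23}$$
The observations are conditionally independent given $\theta$. So deleting some of them lowers the information by at most the sum of their individual informations.

Fix $R$, and delete the observations with $\min_j|t_j|>R$. By (C3), the Kullback–Leibler divergence between two translates of $q$ at a bounded distance $x$ is at most $Cx^2$. Given $X$ and all the $\mathsf b_j$, the mean information in $Y$ is therefore at most $CE(U-X_0)^2\le C\delta^2$. By (3.23) and Markov's inequality with fourth moments, the entropy of $\mathsf b_j$ given $X$ is at most $C(1+\|Z\|^2/p)t_j^{-2}$. By (3.1), the total loss is at most
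$$Cn(\delta/R+\delta^2)=Cp/R+o(p).$$
Deleting the points of $\mathcal D_1$ with $|t|>R$ likewise costs at most $Cp/R$.

The remaining design points $(j,t_j,Z)$ of $\mathcal S$ have mean measure $pf(u_j+\delta t,z)\,\mathrm dt\,\mathrm dz$ on $|t|\le R$. By (3.2), this is within $o(p)$ in total variation of the intensity of $\mathcal D_1$. Replacing $n$ by a Poisson variable with mean $n$ changes $O(\sqrt n\,R\delta)=o(p)$ of these points on average. Hence the two designs can be coupled, independently of $\theta$, with $o(p)$ unmatched points on average. Each unmatched point carries bounded information, so we delete these too.

There remain $O(Rp)$ common points on average. After subtracting $g(u_j-)$ from $\log Y$, their marks in the two experiments are $a_i(\theta)+\log\varepsilon_i$ and $a_i'(\theta)+\log\varepsilon_i$. We use the same errors in both. The functions $a_i,a_i'$ are bounded, and (C2) and (3.23) give
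$$E\sum_i\{a_i(\theta)-a_i'(\theta)\}^2=o(p).$$

Each mutual information is minus the expected logarithm of the prior average of the likelihood ratio of $\theta'$ to $\theta$. By Jensen's inequality, their difference in either order is at most
$$E\sum_i\sup_{|x|\le C}|\ell'(\log\varepsilon_i+x)|\,\big\{|a_i-a_i'|(\theta)+|a_i-a_i'|(\theta')\big\},$$
where $\theta'$ is a posterior draw in one of the two experiments. Such a draw has the prior law and is independent of the design points. By the Cauchy–Schwarz inequality and (C3), the display is $o(p)$. Let $R\to\infty$. ∎

**Theorem 3.3** *Assume* (C1)–(C5) *at $\beta_0$. For every $\eta>0$ there is $R<\infty$ with the following property. Let $(\check\beta,\check u)$ be any estimators with $\|\check\beta\|=1$. They may depend on $g$, $q$, $f$ and $\beta_0$. Put $\check e=(n/p)(\check\beta-\beta,\check u-u)$, and let $0\preceq A\preceq\mathrm{Id}$ be deterministic. Then the event*
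$$\mathcal A=\Big\{\check e^{\mathrm T}A\check e\ge\frac{\mathrm{tr}(AV)}p-\eta\Big\}\cap\bigcap_{j=1}^s\Big\{\frac np\mathcal E_j(\check\beta,\check u)\ge\sqrt{\frac2\pi}\int\sigma_V(z_j)\,\mathrm d\nu_j-\eta\Big\}$$
*satisfies*
$$\liminf_{n\to\infty}\ \sup_{\|\beta-\beta_0\|\le Rp/n}P_\beta(\mathcal A)\ge1-\eta.$$

**Proof** We bound the probability of $\mathcal A$ under the prior (3.17) with a small $\tau$. This prior gives mass tending to one to the stated neighborhood when $R=C\tau^{-1/2}$. Constants in this proof do not depend on $\tau$.

Let $C(r)$ be the posterior covariance given $(\mathcal S,\mathcal G_r)$. By monotonicity, (3.18) and Lemmas 3.7 and 3.8,
$$E\,\mathrm{tr}\,C(\tau)\ge\frac1\tau\int_\tau^{2\tau}E\,\mathrm{tr}\,C(r)\,\mathrm dr\ge v(3\tau)-o(1)\ge1-6\tau-o(1).$$
By (3.18), there is a deterministic $r=r_n\le\tau$ with $E\|C(r)\|_F^2\le1/(p\tau^2)$. Let $\bar\theta$ now be the posterior mean at this $r$, and put $\bar e=(H^{-1/2}(\bar\theta-\theta),0)$. Then $E\|\bar\theta-\theta\|^2\ge1-6\tau-o(1)$. Moreover, for every vector $a$ computed from $(\mathcal S,\mathcal G_r)$,
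$$a^{\mathrm T}\bar e=o_p(1)\,\|a\|,\tag{3.24}$$
because $\|C(r)\|=o_p(1)$.

Take the estimator of Theorem 3.2, with $2L$ in place of $L$. By the uniformity in Theorem 3.1 and by Lemma 3.2, its error satisfies $\hat e\simeq N(0,V/p)$ under the prior. Let $\hat\theta$ be $\delta^{-1}H^{1/2}(\mathrm{Id}-\beta_0\beta_0^{\mathrm T})\hat\beta$, projected onto the ball of radius $\tau^{-1/2}+2$. Since $\mathrm{tr}(HV)/p\to1$, Lemma 3.4(a) and uniform integrability give $E\|\hat\theta-\theta\|^2\to1$. By orthogonality of the posterior mean,
$$E\|\hat\theta-\bar\theta\|^2=E\|\hat\theta-\theta\|^2-E\|\bar\theta-\theta\|^2\le6\tau+o(1).$$
The other $s+1$ components of $\hat e$ are $o_p(1)$, again by Lemma 3.4(a). Hence
$$\|\hat e-\bar e\|\le\tau^{1/4}\quad\text{with probability at least }1-C\sqrt\tau-o(1).\tag{3.25}$$
We work on this event, on which $\|\bar e\|\le C+o_p(1)$.

Any competitor has $\check e=\bar e+\Delta+o_p(1)$, with $\Delta$ computed from $(\mathcal S,\mathcal G_r)$. By (3.24) and (3.25),
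$$(\bar e+\Delta)^{\mathrm T}A(\bar e+\Delta)\ge\bar e^{\mathrm T}A\bar e-o_p(1)\|A^{1/2}\Delta\|+\|A^{1/2}\Delta\|^2\ge\frac{\mathrm{tr}(AV)}p-C\tau^{1/4}-o_p(1).$$
This gives the first event in $\mathcal A$.

Now fix $j$. Since $\mathcal E_j$ does not involve the other locations, set them equal to their true values. By (3.2), formula (3.16) remains valid with the measure $\nu_j$ of $\beta_0$. By (3.3), there is a constant $R'$ such that $(n/p)\mathcal E_j$ exceeds the claimed bound when $\|\check e\|=R'$.

The same holds when $\|\check e\|>R'$. Indeed, replacing the fitted affine function by a convex combination with the true one shrinks the set on which their signs differ. Some such combination, once normalized, has error norm $R'$, unless the two functions are opposite, in which case $\mathcal E_j=1$.

We may therefore assume that $\|\Delta\|\le C$. Let $\phi(x)=\tanh(x/\epsilon)$, fix a truncation $\chi$, and put
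$$T_j=E\phi'(G)\int z_jz_j^{\mathrm T}\sigma_j^{-1}\chi\,\mathrm d\nu_j.$$
The norm of $T_j$ is bounded uniformly in $\epsilon$ and $\chi$. Using $|\phi|\le1$, Lemma 3.4(b), (3.24), (3.25) and Lemma 3.4(a), we obtain
$$\begin{aligned}\int|z_j^{\mathrm T}(\bar e+\Delta)|\,\mathrm d\nu_j&\ge(\bar e+\Delta)^{\mathrm T}\int z_j\,\phi(z_j^{\mathrm T}\hat e/\sigma_j)\,\chi\,\mathrm d\nu_j\\&=(\bar e+\Delta)^{\mathrm T}T_j\hat e+o_p(1)\\&\ge E\phi'(G)\int\sigma_j\chi\,\mathrm d\nu_j-C\tau^{1/4}-o_p(1).\end{aligned}$$
As $\epsilon\to0$, $E\phi'(G)\to\sqrt{2/\pi}$. Choose $\epsilon$ and $\tau$ small and the truncation wide, and apply (3.16). ∎

**Remark 3.3** The constants in Theorems 3.2 and 3.3 agree. Together with (2.1), this proves the claims made at (1.3) and (1.4). The lower bound holds with probability close to one, and it allows the link, the error law and the design to be known. Not knowing them therefore costs nothing to first order.

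## 4 Examples

**Example 4.1** Suppose that $g$ has one jump, of size $d$. For every design satisfying (C4) and (C5), the optimal probability of error is
$$(1+o(1))\frac{\sqrt{2/\pi}}{J(d)}\cdot\frac pn.$$
It depends neither on the location of the jump nor on the continuous part of the link. As $|d|\to\infty$, dominated convergence gives $J(d)\to\int\varphi^2/\{\Phi(1-\Phi)\}\approx1.806$. The constant then tends to about $0.442$, the value found in [20] for a spherical design.

**Example 4.2** Let $X=R\Xi$, where $\Xi\sim N(0,\mathrm{Id})$ and the independent scalar $R$ has a fixed law on a compact subset of $(0,\infty)$. By uniqueness and rotational symmetry, $V$ is block diagonal and equals $a\,\mathrm{Id}$ on $\beta^\perp$. The measure $\nu_j$ mixes the laws $N(0,R^2\mathrm{Id})$ with weight $R^{-1}\varphi(u_j/R)$, and on each of them $\sigma_V$ concentrates at $\sqrt a\,R$. Hence (2.1) gives
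$$\frac np\|\hat\beta-\beta\|\to\Big\{\sum_jJ(d_j)\,E\varphi(u_j/R)\Big\}^{-1}\quad\text{in probability}.$$
In general this differs from the value for a normal design with the same covariance.

**Example 4.3** Let $U\sim N(0,1)$ be independent of $Z$, and split $\beta^\perp$ into two subspaces of equal dimension. With equal probabilities, let $Z$ be centered normal with variances $(3/2,1)$ or $(1/2,1)$ on the two subspaces. Then $X$ has identity covariance.

By symmetry, $V$ equals $a_1\mathrm{Id}$ and $a_2\mathrm{Id}$ on the two subspaces. With $\sigma_\pm^2=\{(1\pm1/2)a_1+a_2\}/2$, the Lewis equation gives
$$\frac{a_2}{a_1}=1-\frac{\sigma_+-\sigma_-}{2(\sigma_++\sigma_-)}+o(1).$$
This ratio stays away from one. The efficient covariance is therefore anisotropic, although the design has the same covariance and the same law of $U$ as a standard normal design.

## 5 Discussion

With many predictors, the jumps of a SIMM admit a first-order efficiency theory like that of a regular model. The Lewis matrix takes the place of the inverse Fisher information, and an iterated scoring procedure attains it. The equation is nonlinear because the information in an observation depends on how uncertain its index still is. Its trace, (2.1), explains why the weighted probability of crossing a jump is free of the design although the covariance is not.

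The results have limits. Normality is proved for all but $o(p)$ coefficients and not for each prescribed one. The lower bound for quadratic losses is informative only when $\mathrm{tr}\,A$ is of order $p$. The jump sizes are fixed, the errors are independent of the predictors, and discrete predictors are excluded by (C4). Polynomial running time requires an initial direction that can itself be computed in polynomial time. Finally, the constants in Steps 3 and 4 were chosen to simplify the proofs, and finite-sample tuning has not been studied.

## References

[1] Amari, S., A universal theorem on learning curves, *Neural Networks*, **6**, 1993, 161–166.

[2] Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L., Optimal errors and phase transitions in high-dimensional generalized linear models, *Proc. Natl. Acad. Sci. USA*, **116**, 2019, 5451–5460.

[3] Chen, Y. J. and Yang, H., Jump-preserving estimation for the discontinuous link function in a single-index multiplicative model, *Chin. Ann. Math. Ser. B*, **47**, 2026, 449–474.

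[4] Cohen, M. B. and Peng, R., $\ell_p$ row sampling by Lewis weights, *Proc. 47th ACM Symposium on Theory of Computing*, 2015, 183–192.

[5] Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J., Computational-statistical gaps in Gaussian single-index models, arXiv:2403.05529.

[6] Eldan, R., Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.*, **23**, 2013, 532–569.

[7] Gijbels, I., Lambert, A. and Qiu, P. H., Jump-preserving regression and smoothing using local linear fitting: A compromise, *Ann. Inst. Statist. Math.*, **59**, 2007, 235–272.

[8] Guo, D., Shamai, S. and Verdú, S., Mutual information and minimum mean-square error in Gaussian channels, *IEEE Trans. Inform. Theory*, **51**, 2005, 1261–1282.

[9] Hall, P. and Li, K. C., On almost linearity of low dimensional projections from high dimensional data, *Ann. Statist.*, **21**, 1993, 867–889.

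[10] Han, Z. C., Lin, J. G. and Zhao, Y. Y., Adaptive semiparametric estimation for single index models with jumps, *Comput. Statist. Data Anal.*, **151**, 2020, 107013.

[11] Haussler, D., Kearns, M. and Schapire, R. E., Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension, *Machine Learning*, **14**, 1994, 83–113.

[12] Kang, C., Cho, H., Song, R., Banerjee, M., Laber, E. B. and Kosorok, M. R., Inference for change-plane regression, arXiv:2206.06140.

[13] Kinouchi, O. and Caticha, N., Optimal generalization in perceptrons, *J. Phys. A*, **25**, 1992, 6243–6250.

[14] Last, G. and Penrose, M., Lectures on the Poisson Process, Cambridge University Press, Cambridge, 2018.

[15] Lewis, D. R., Finite dimensional subspaces of $L_p$, *Studia Math.*, **63**, 1978, 207–212.

[16] Li, K. C. and Duan, N., Regression analysis under link violation, *Ann. Statist.*, **17**, 1989, 1009–1052.

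[17] Liu, G. X., Du, X. L., Wang, M. M., et al., Semiparametric jump-preserving estimation for single-index models, *J. Nonparametr. Stat.*, **30**, 2018, 556–580.

[18] Mukherjee, D., Banerjee, M., Mukherjee, D. and Ritov, Y., Asymptotic normality of a linear threshold estimator in fixed dimension with near-optimal rate, arXiv:2001.06955.

[19] Mukherjee, D., Banerjee, M. and Ritov, Y., On robust learning in the canonical change point problem under heavy tailed errors in finite and growing dimensions, arXiv:2105.11591.

[20] Opper, M. and Haussler, D., Generalization performance of Bayes optimal classification algorithm for learning a perceptron, *Phys. Rev. Lett.*, **66**, 1991, 2677–2680.

[21] Peccati, G., Solé, J. L., Taqqu, M. S. and Utzet, F., Stein's method and normal approximation of Poisson functionals, *Ann. Probab.*, **38**, 2010, 443–478.

[22] Rangan, S., Generalized approximate message passing for estimation with random linear mixing, *Proc. IEEE International Symposium on Information Theory*, 2011, 2168–2172.

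[23] Seo, M. H. and Linton, O., A smoothed least squares estimator for threshold regression models, *J. Econometrics*, **141**, 2007, 704–735.

[24] Vershynin, R., High-Dimensional Probability, Cambridge University Press, Cambridge, 2018.
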